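\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Verify}{\textsc{Verify}}
\newcommand{\poly}{\mathrm{poly}}

\title{Tight Bounds for Verification with Small Separating Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Compositional verification shows that $t$ automata accept no common word by exhibiting small separating DFAs. These are learned in the hope of beating the product construction. We determine how much time any algorithm can save in this way. For components with $n$ states over $k$ letters, and separators with $N$ states where $N^{(k-1)N}\le n^{\varphi}$, the optimal exponent of $n$ is $\min\{t,\lceil t/2\rceil+\varphi,1+2\varphi\}$, assuming the Strong Exponential Time Hypothesis. Hence the product construction is optimal even when separators with $O(\log n/\log\log n)$ states exist, or with four states over a logarithmic alphabet. The lower bound applies to algorithms that see all components and return only a verdict, so it covers every learner and every teacher. We also show, assuming Learning with Errors, that verification of many components remains intractable when separators are small and counterexamples are short.
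\end{abstract}

\section{Introduction}

Let $\A_1,\dots,\A_t$ be deterministic finite automata (DFAs) with at most $n$ states each. They model the components of a system together with a monitor for errors. The system is \emph{safe} if no word is accepted by all of them, which the product construction decides in about $n^t$ steps. For $t=2$, safety can be certified by a \emph{separating DFA}, whose language contains $L(\A_1)$ and avoids $L(\A_2)$. For larger $t$, the assume-guarantee rule \cite{CGP03,PGB08} uses a \emph{separating chain} $\B_1,\dots,\B_{t-1}$, in which component $i$ guarantees $\B_i$ under the assumption $\B_{i-1}$. If every $\B_i$ has at most $N$ states, the chain can be checked in about $tnN^2$ steps.

This saving has motivated a long line of learning algorithms. Cobleigh \emph{et al.}~\cite{CGP03} learn assumptions with $L^*$. Minimal separating DFAs are learned by Grinchtein \emph{et al.}~\cite{GLP06}, Gupta \emph{et al.}~\cite{GMF08}, Chen \emph{et al.}~\cite{CFC09} and Moeller \emph{et al.}~\cite{MWS23}. Most recently, Laumen, Snel \& Vaandrager \cite{LSV26} gave a learner that performs well in experiments and needs at most $N^{(k-1+o(1))N}$ validity queries over $k$ letters. They stress that in applications $N$ is far smaller than $n$, and they call for a study of the trade-off between queries and running time. Experiments by Cobleigh, Avrunin \& Clarke \cite{CAC08} had earlier cast doubt on whether learned assumptions beat monolithic verification.

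We study the question behind this work: \emph{if small separators exist, how quickly can safety be established?} An algorithm for the problem \Verify{} receives the automata and a number $N$, and has two obligations:
\begin{itemize}
\item It answers ``safe'' if there is a separating chain of DFAs with at most $N$ states.
\item It answers ``unsafe'' if the automata accept a common word.
\end{itemize}
Suppose a sound verification method succeeds within some time bound whenever such a chain exists. Then it solves \Verify{} within that bound, since we may answer ``unsafe'' on a timeout. A lower bound for \Verify{} therefore bounds the combined time of learner, teacher and solver, whatever queries, hypotheses or proof rules they use.

Two groups of earlier results come close. First, small separators are hard to \emph{find}, exactly \cite{Pfl73} or approximately \cite{PW93,KV94,CLN14}. This says nothing about \Verify{}: the approximation results concern finite samples, whose disjointness is evident. Second, there is strong evidence that the product construction is optimal for \emph{arbitrary} automata \cite{KLV03,OW20}. Those reductions provide no small separators for their safe instances, so they miss the case that compositional methods are designed for.

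Our main result (Theorem~\ref{thm:main}) determines the complexity of \Verify{} for every fixed number of components and letters. If $N^{(k-1)N}\le n^\varphi$, then the problem can be solved in time $n^{e+o(1)}$, where
\[
e=\min\{\,t,\ \lceil t/2\rceil+\varphi,\ 1+2\varphi\,\},
\]
and under the Strong Exponential Time Hypothesis (SETH) no smaller exponent is possible. For two components this means that one should either build the product or try all DFAs with $N$ states. The proof rests on three ideas:
\begin{enumerate}
\item We reverse the usual reduction from satisfiability. A common word is an exhaustive refutation of a formula, and a satisfying assignment yields a separator.
\item We distribute the refutation over $t$ counters. The separators then have four states, and each needs to know the assignment on one side of the chain only.
\item We store that part of the assignment in a transition table, at the optimal rate of $(k-1-o(1))\log N$ bits per state.
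\end{enumerate}
The first idea has a precedent in invariant inference. Lahiri \& Qadeer \cite{LQ09} and Feldman \emph{et al.}~\cite{FISS20} prove hardness for symbolic systems that step through all valuations, so that a witness gives a short invariant.

We also address two objections. The first is that solvers are fast in practice. Theorem~\ref{thm:teacher} shows that, with many components, an efficient teacher must send almost $n$ bits even to a learner of unlimited power, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. The second is that our counterexamples are very long. Theorem~\ref{thm:lwe} gives hardness with short counterexamples, assuming Learning with Errors (LWE).

In the language of proof complexity, \Verify{} asks whether separating chains are \emph{weakly automatable}. Cryptographic barriers to weak automatability go back to \cite{KP98,BPR00}, and Arteche \emph{et al.}~\cite{ACG24} obtain one from LWE. These results concern Frege systems. Chains are closer to OBDD refutations, for which Itsykson \& Riazanov \cite{IR22} show that finding a short proof is NP-hard.

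Section~\ref{sec:prelim} fixes definitions. Section~\ref{sec:counter} presents the basic reduction, and Section~\ref{sec:exponent} derives the exact exponent. Sections~\ref{sec:teacher} and~\ref{sec:short} treat the two objections, and Section~\ref{sec:discussion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

All DFAs are complete, and logarithms have base $2$. Time is measured on a random access machine. Outside Section~\ref{sec:teacher}, algorithms may be randomised, with error probability at most $1/3$.

\begin{definition}[Separating chain]
A \emph{separating chain} for DFAs $\A_1,\dots,\A_t$ over $\Sigma$ is a sequence of DFAs $\B_1,\dots,\B_{t-1}$ such that
\[
L(\B_{i-1})\cap L(\A_i)\subseteq L(\B_i)\qquad(1\le i\le t),
\]
where by convention $L(\B_0)=\Sigma^*$ and $L(\B_t)=\emptyset$. Its \emph{width} is the largest number of states of any of $\B_1,\dots,\B_{t-1}$.
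\end{definition}

By induction, $\B_j$ separates $\bigcap_{i\le j}L(\A_i)$ from $\bigcap_{i>j}L(\A_i)$. In particular, a system with a separating chain is safe.

\begin{definition}[\Verify]
An instance consists of numbers $n,N$ and DFAs $\A_1,\dots,\A_t$ with at most $n$ states each. The answer must be ``safe'' if a separating chain of width at most $N$ exists, and ``unsafe'' if the DFAs accept a common word. Otherwise both answers are allowed.
\end{definition}

SETH \cite{IP01} states that for every $\delta>0$ there is a $d$ such that satisfiability of $d$-CNF formulas with $V$ variables cannot be decided in time $O(2^{(1-\delta)V})$. By a \emph{formula} we mean any expression built from literals with $\wedge$ and $\vee$. Its \emph{size} is its number of leaves.

A \emph{prefix code} is a map $h\colon\Gamma\to\Sigma^+$ such that $h(\gamma)$ is not a prefix of $h(\gamma')$ for $\gamma\ne\gamma'$. It extends to an injective map on words. We use such codes to change the alphabet.

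\begin{lemma}\label{lem:code}
Let $h$ be a prefix code and $H=\sum_\gamma|h(\gamma)|$.
\begin{enumerate}
\item From a DFA $\A$ with $s$ states we can compute, in time $s\cdot\poly(H)$, a DFA $h(\A)$ with at most $sH+1$ states that accepts $h(L(\A))$.
\item The $h(\A_i)$ accept a common word iff the $\A_i$ do.
\item Let $(\B_i)$ be a separating chain for $(\A_i)$. If, for all $w$, $\B_i'$ accepts $h(w)$ iff $\B_i$ accepts $w$, then $(\B_i')$ is a separating chain for $(h(\A_i))$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), take as states a sink and all pairs of a state of $\A$ and a proper prefix of a code word. Claim (2) follows from injectivity. Claim (3) holds because every word of $h(\A_i)$ has the form $h(w)$ with $w\in L(\A_i)$. \qed
\end{proof}

\section{The Counter Construction}\label{sec:counter}

In this section we turn a formula into a system. If the formula is unsatisfiable, the system is unsafe. If it is satisfiable, the system has a separating chain of width four.

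\subsection{Construction}

Let $\psi$ be a formula of size $S$ with $V$ variables. Partition the variables into sets $X_1,\dots,X_t$, and choose a \emph{pivot} $c\in\{1,\dots,t\}$. We identify the assignments to $X_i$ with the numbers $0,\dots,m_i$, where $m_i=2^{|X_i|}-1$. The alphabet $\Gamma$ consists of the $2V$ literals and the \emph{markers} $\#_0,\dots,\#_t$.

\paragraph{The evaluator.}
The DFA $\R$ reads literals and follows the left-to-right, short-circuit evaluation of $\psi$. Its state is the leaf to be inspected next. At a leaf with variable $x$ it expects $x$ or $\bar x$, and treats this letter as the value of $x$. It enters its accepting state when the evaluation returns $0$. It enters a rejecting sink when the evaluation returns $1$, and on any unexpected letter. Thus $\R$ has at most $S+2$ states, and for every assignment $\alpha$,
\begin{equation}\label{eq:R}
\psi(\alpha)=0\iff\R\text{ accepts a word whose literals are all true under }\alpha.
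\end{equation}

\paragraph{The counters.}
The DFA $\C_i$ has states $0,\dots,m_i$, a state $\mathit{done}$ and a sink. It starts in $0$ and accepts only in $\mathit{done}$. In a state $\beta\le m_i$ it behaves as follows:
\begin{itemize}
\item It stays in $\beta$ on every literal, except literals over $X_i$ that are false under $\beta$.
\item It stays in $\beta$ on $\#_j$ with $j>i$.
\item If $\beta<m_i$, it moves to $\beta+1$ on $\#_i$.
\item If $\beta=m_i$, it moves to $0$ on $\#_j$ with $1\le j<i$, and to $\mathit{done}$ on $\#_0$.
\end{itemize}
All other transitions lead to the sink.

\paragraph{The components.}
For $i\ne c$ let $\A_i=\C_i$. The DFA $\A_c$ accepts those words of $L(\C_c)$ that are concatenations of \emph{blocks} $u\,\#_j$ with $u\in L(\R)$. It runs $\C_c$ and $\R$ in parallel, restarting $\R$ after each accepted block. Hence every $\A_i$ has at most $(2^{|X_i|}+2)(S+2)$ states.

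\begin{example}
Let $t=c=2$, $X_1=\{x\}$ and $X_2=\{y\}$. For the unsatisfiable formula $x\wedge y\wedge\bar y$ we have $L(\R)=\{\bar x,\ x\bar y,\ xyy\}$. Both components accept
\[
\bar x\ \#_2\ \bar x\ \#_1\ x\bar y\ \#_2\ xyy\ \#_0,
\]
which refutes the four assignments in turn. For the satisfiable formula $x\wedge y$ we have $L(\R)=\{\bar x,\ x\bar y\}$. Cut a word into rows after each $\#_1$. In a word of $\A_1$, some row is free of $\bar x$. In a word of $\A_2$, each row has a block that is read with $y=1$, and this block must contain $\bar x$. So the property ``some row is free of $\bar x$'' separates the two languages.
\end{example}

\subsection{Correctness}

\begin{lemma}\label{lem:unsat}
If $\psi$ is unsatisfiable, then $\A_1,\dots,\A_t$ accept a common word.
\end{lemma}
\begin{proof}
List the assignments $\beta=(\beta_1,\dots,\beta_t)$ in lexicographic order. For each of them write a block $u_\beta\,\#_j$. Here $u_\beta\in L(\R)$ consists of literals true under $\beta$, as provided by \eqref{eq:R}. The index $j$ is the largest one with $\beta_j<m_j$, or $0$ if there is none. By induction, $\C_i$ is in state $\beta_i$ while it reads $u_\beta$. The last block ends with $\#_0$ and takes every counter to $\mathit{done}$. \qed
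\end{proof}

Now suppose that $\psi(\alpha)=1$, and call a literal \emph{wrong} if it is false under $\alpha$. Cut a word after every occurrence of $\#_0,\dots,\#_j$. The pieces that end in one of these markers are its \emph{$j$-segments}. For $p\le r$, every $p$-segment is a concatenation of $r$-segments.

For $0\le p\le r\le t$, let $G_{p,r}$ be the set of words in which every $p$-segment contains an $r$-segment with no wrong literal over $X_{p+1}\cup\dots\cup X_r$. Note that $G_{p,p}=\Gamma^*$.

The language $G_{p,r}$ is accepted by a DFA with states $\mathit{clean}$, $\mathit{dirty}$, $\mathit{found}$ and $\mathit{fail}$. It starts in $\mathit{clean}$ and rejects only in $\mathit{fail}$. Apart from self-loops, its transitions are:
\begin{itemize}
\item $\mathit{clean}\to\mathit{dirty}$, on a wrong literal over $X_{p+1}\cup\dots\cup X_r$;
\item $\mathit{clean}\to\mathit{found}$ and $\mathit{dirty}\to\mathit{clean}$, on $\#_j$ with $p<j\le r$;
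\item $\mathit{found}\to\mathit{clean}$ and $\mathit{dirty}\to\mathit{fail}$, on $\#_j$ with $j\le p$.
\end{itemize}
State $\mathit{found}$ records that the current $p$-segment already contains a suitable $r$-segment. Until then, $\mathit{clean}$ and $\mathit{dirty}$ describe the current $r$-segment.

\begin{lemma}\label{lem:sat}
Suppose $\psi(\alpha)=1$. Let $\B_i$ accept $G_{0,i}$ for $i<c$, and the complement of $G_{i,t}$ for $i\ge c$. Then $\B_1,\dots,\B_{t-1}$ is a separating chain of width four.
\end{lemma}
\begin{proof}
We use three facts.
\begin{enumerate}
\item[(a)] $L(\A_i)\subseteq G_{i-1,i}$. In an accepting run, $\C_i$ starts each $(i-1)$-segment in state $0$, adds one at each $\#_i$, and reads the closing marker in state $m_i$. So it reads the literals of one of the enclosed $i$-segments in state $\alpha|_{X_i}$. That segment has no wrong literal over $X_i$.
\item[(b)] $G_{p,q}\cap G_{q,r}\subseteq G_{p,r}$ for $p\le q\le r$. Inside a $p$-segment, choose a $q$-segment using $G_{p,q}$. Inside that, choose an $r$-segment using $G_{q,r}$.
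\item[(c)] $G_{0,t}\cap L(\A_c)=\emptyset$. A word of $\A_c$ is a $0$-segment, and its $t$-segments are its blocks. If it were in $G_{0,t}$, then $\R$ would accept a word without wrong literals, contradicting \eqref{eq:R}.
\end{enumerate}
The definition of $\B_i$ gives $\Gamma^*$ for $i=0$ and $\emptyset$ for $i=t$, as required. For $i<c$, facts (a) and (b) give $G_{0,i-1}\cap L(\A_i)\subseteq G_{0,i}$. For $i>c$ they give $L(\A_i)\cap G_{i,t}\subseteq G_{i-1,t}$, which is the contrapositive of the required inclusion. For $i=c$ they give
\[
G_{0,c-1}\cap L(\A_c)\cap G_{c,t}\subseteq G_{0,t}\cap L(\A_c),
\]
and this set is empty by (c). \qed
\end{proof}

\begin{theorem}\label{thm:four}
Assume SETH, and fix $t\ge2$ and $\varepsilon>0$. Then \Verify{} cannot be solved in time $O(n^{t-\varepsilon})$, even for $N=4$ and alphabets of size $O(\log n)$.
\end{theorem}
\begin{proof}
We may assume $\varepsilon<1$. Given a $d$-CNF formula, choose parts with $|X_i|\le\lceil V/t\rceil$. The construction takes time $2^{V/t}\poly(V)$ and gives $n=2^{V/t}\poly(V)$. By Lemmas~\ref{lem:unsat} and~\ref{lem:sat}, the supposed algorithm decides satisfiability in time $2^{(1-\varepsilon/t)V}\poly(V)$. This holds for every $d$, contrary to SETH. \qed
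\end{proof}

\section{The Exact Exponent for Fixed Alphabets}\label{sec:exponent}

Over a fixed alphabet, very small separators can be found by enumeration. We now show that enumeration accounts for every possible saving.

\begin{theorem}\label{thm:main}
Fix $t\ge2$, $k\ge2$ and a rational $\varphi>0$, and let
\[
e=\min\{\,t,\ \lceil t/2\rceil+\varphi,\ 1+2\varphi\,\}.
\]
Consider \Verify{} for $t$ components over $k$ letters, restricted to $N^{(k-1)N}\le n^\varphi$. It can be solved in time $n^{e+o(1)}$. Under SETH, it cannot be solved in time $O(n^{e-\varepsilon})$ for any $\varepsilon>0$.
\end{theorem}

\subsection{Upper Bound}

We use the standard count of DFAs (cf.~\cite{IT97}). Number the $j$ reachable states of a DFA in breadth-first order. The DFA is then determined by its accepting states, by which $j-1$ transitions discover a new state, and by the targets of the other $(k-1)j+1$ transitions. So we can generate a list of $F\le 2^{O(N)}N^{(k-1)N}$ DFAs that covers all languages accepted with at most $N$ states. Since $N=o(\log n)$, we have $F\le n^{\varphi+o(1)}$. Each of the following algorithms solves \Verify{}:
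\begin{enumerate}
\item Search the product of all components. This takes time $O(n^t)$.
\item Test whether some listed DFA separates the product of the first $\lceil t/2\rceil$ components from the product of the others. This takes time $Fn^{\lceil t/2\rceil}\poly(N)$.
\item For $i=1,2,\dots$, compute the listed DFAs that can serve as $\B_i$ in a sequence satisfying the first $i$ inclusions, by testing all pairs $(\B_{i-1},\B_i)$. Then test the last inclusion. This takes time $F^2n\,\poly(N)$.
\end{enumerate}
The fastest of the three runs in time $n^{e+o(1)}$.

\subsection{Storing an Assignment in a Transition Table}

The separators of Lemma~\ref{lem:sat} depend on $\alpha$, which the reduction does not know. We therefore need one code that keeps them small for every $\alpha$. Its code words will be programs that look up one bit in the transition table of the automaton reading them.

\begin{lemma}\label{lem:table}
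Fix a finite set $W$ and an alphabet $\Sigma$ with $k\ge2$ letters. For all large $T$ there are a set $Q\supseteq W$ with
\[
|Q|=(1+o(1))\,\frac{T}{(k-1)\log T}
\]
and transition functions $\delta_s\colon Q\times\Sigma\to Q$, for $s\in\{0,1\}^T$, with the following properties.
\begin{enumerate}
\item Given $j\le T$ and $f_0,f_1\colon W\to W$, we can compute in time $\poly(T)$ a word $u$ such that $\delta_s(p,u)=f_{s_j}(p)$ for all $s$ and all $p\in W$.
\item We can compute in time $\poly(T)$ two words $o_0,o_1$, neither a prefix of the other, that act as the identity on $W$ for all $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\ell=\lfloor\log(T/\log^2T)\rfloor$ and $K=\lceil T/(\ell2^\ell)\rceil$. Then $\ell=(1-o(1))\log T$ and $K\ge\log T$. Let $Z$ be the disjoint union of $W$, a copy $W'=\{p'\mid p\in W\}$, and $Y=\{0,1\}^\ell$. We define $K+5$ \emph{operations} on $Z$:
\begin{itemize}
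\item \emph{Tables} $\pi_1,\dots,\pi_K$, which fix $W\cup W'$ pointwise and map $Y$ to $Y$. Their values on $Y$ form a list of $K2^\ell\ell\ge T$ bits, which we take to be $s$ padded with zeros.
\item A cyclic permutation of $Z$, a swap of two neighbours on that cycle, and a map that sends one element to another and fixes the rest.
\item Two copies of the identity.
\end{itemize}
Only the tables depend on $s$. The cycle and the swap generate every permutation in $O(|Z|^3)$ steps. By conjugation we thus obtain, for any distinct $y,z\in Z$, a sequence of $\poly(T)$ operations that sends $y$ to $z$ and fixes everything else. We call it $\mathsf{move}(y,z)$.

Suppose $s_j$ is stored as bit $r$ of $\pi_a(x)$. The program for (1) has one round for each $p\in W$:
\begin{enumerate}
\item[(i)] apply $\mathsf{move}(p,x)$;
\item[(ii)] apply $\pi_a$;
\item[(iii)] for each $y\in Y$, apply $\mathsf{move}(y,f_{y_r}(p)')$.
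\end{enumerate}
It ends with $\mathsf{move}(p',p)$ for each $p\in W$. A run from $p$ stays there until the round for $p$. That round takes it through $x$ and $\pi_a(x)$ to $f_{s_j}(p)'$. Later rounds fix $W'$, so the run ends in $f_{s_j}(p)$.

It remains to spell the operations with $k$ letters. Take a full $k$-ary tree with $I=\lceil(K+5)/(k-1)\rceil$ inner nodes. It has $(k-1)I+1$ leaves, which we label with the operations, using the identity for any surplus. Let $Q$ consist of the pairs of an element of $Z$ and an inner node, and identify $z$ with $(z,\mathit{root})$. A letter moves the second entry to the corresponding child. If that child is a leaf labelled $g$, the new state is $(g(z),\mathit{root})$ instead. The path to a leaf thus executes its operation, and the two copies of the identity give $o_0$ and $o_1$. Finally,
\[
|Q|=I\,(2^\ell+2|W|)=(1+o(1))\frac{K2^\ell}{k-1}=(1+o(1))\frac{T}{(k-1)\log T}.
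\]
\qed
\end{proof}

\subsection{Lower Bound}

Let $a=\lfloor t/2\rfloor$, $b=\lceil t/2\rceil-1$ and $c=a+1$. There are $a$ components to the left of the pivot and $b\le a$ to its right. Expanding the minima shows that
\[
e=1+\min\{\varphi,a\}+\min\{\varphi,b\}.
\]
Put $w_i=\min\{1,\varphi/a\}$ for $i<c$, $w_c=1$, and $w_i=\min\{1,\varphi/b\}$ for $i>c$. These weights sum to $e$.

Given a formula $\psi$ of size $\poly(V)$, let $\lambda=V/e$ and partition its variables so that $|X_i|\le\lceil w_i\lambda\rceil$. Build the components of Section~\ref{sec:counter}. Each has at most $2^\lambda\poly(V)$ states. Call the variables in $X_1,\dots,X_{c-1}$ \emph{left}, and those in $X_{c+1},\dots,X_t$ \emph{right}. There are at most $T=\lceil\varphi\lambda\rceil+t$ of each kind. Give every variable $x$ an index $j(x)\le T$, injectively on the left variables and injectively on the right variables.

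Consider the chain of Lemma~\ref{lem:sat}. The action of a marker in $\B_i$ is independent of $\alpha$. The action of a literal over $x$ depends on $\alpha(x)$ at most. It does so only if $i<c$ and $x$ is left, or $i\ge c$ and $x$ is right.

Apply Lemma~\ref{lem:table} with $W$ the disjoint union of the state sets of $\B_1,\dots,\B_{t-1}$. For a literal $\gamma$ over $x$, let $f_0$ and $f_1$ be its actions on $W$ when $\alpha(x)=0$ and $\alpha(x)=1$. Let $u_\gamma$ be the word for $(j(x),f_0,f_1)$. For a marker $\gamma$, define $u_\gamma$ likewise, with both maps equal to its action. Put $h(\gamma)=g_\gamma u_\gamma$, where the $g_\gamma$ are distinct concatenations of $\lceil\log|\Gamma|\rceil$ words from $\{o_0,o_1\}$. Then $h$ is a prefix code, and it is computed in time $\poly(V)$ without knowledge of $\alpha$.

The reduction outputs $h(\A_1),\dots,h(\A_t)$ and $N=|Q|$. If $\psi$ is unsatisfiable, this instance is unsafe by Lemmas~\ref{lem:code} and~\ref{lem:unsat}. Suppose $\psi(\alpha)=1$. Define $\B_i'$ on $Q$ with the initial and accepting states of $\B_i$ and with transition function $\delta_s$. Here $s_{j(x)}=\alpha(x)$ for all left $x$ if $i<c$, and for all right $x$ if $i\ge c$. Then $h(\gamma)$ acts on the states of $\B_i$ exactly as $\gamma$ does. By Lemma~\ref{lem:code}, the $\B_i'$ form a separating chain of width $N$.

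We have $(k-1)N\log N=(1+o(1))\varphi\lambda$. So we can choose $n=2^{(1+o(1))\lambda}$ such that $n$ bounds the sizes of the $h(\A_i)$ and $N^{(k-1)N}\le n^\varphi$. Since $e>1$, we may assume $e-\varepsilon\ge1$. An algorithm with running time $O(n^{e-\varepsilon})$ then decides satisfiability of $\psi$ in total time $2^{(1-\varepsilon/e+o(1))V}$. This applies to $d$-CNF formulas for every $d$, contrary to SETH. The proof of Theorem~\ref{thm:main} is complete. \qed

\paragraph{Remark.}
The reduction accepts arbitrary formulas of polynomial size, so the analogue of SETH for such formulas, a weaker hypothesis, suffices. For $t=2$ and $\varphi\le1$ the optimal time is $n^{1+\varphi+o(1)}$. This is the bound on validity queries from \cite{LSV26} multiplied by the cost of answering one query.

\section{Teachers and Solvers}\label{sec:teacher}

A learner hands its hard subproblems to a SAT or SMT solver, and a purpose of learning is to keep these subproblems small \cite{LSV26}. We now treat the solver as free. In this section $t$ is part of the input, algorithms are deterministic, and polynomial time means time $\poly(n,t,N)$.

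We use two published theorems.
\begin{itemize}
\item Dell \& van Melkebeek \cite{DvM14}: let $d\ge3$ and $\eta>0$. Suppose a polynomial-time player who holds a $d$-CNF formula with $V$ variables can decide its satisfiability by interacting with an unbounded player, to whom it sends $O(V^{d-\eta})$ bits. Then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.
\item Williams \cite{Wil14}: if, for every $d$, satisfiability of formulas of size $V^d$ is decidable in time $2^V/V^{\omega(1)}$, then NEXP does not have formulas of polynomial size.
\end{itemize}

\begin{theorem}\label{thm:teacher}
Over two letters, \Verify{} is NP-hard. Moreover, let $C\ge1$ and $0<\varepsilon<1$.
\begin{enumerate}
\item Suppose a teacher that holds the instance and runs in polynomial time enables a computationally unbounded learner to solve \Verify{}, by sending it $O((Nt)^Cn^{1-\varepsilon})$ bits in total. Then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.
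\item Suppose \Verify{} is solvable in polynomial time with free SAT calls, each of at most $(Nt)^C$ bits. Then, for some $\delta>0$, satisfiability of formulas of polynomial size is decidable in time $2^{V-V^\delta}\poly(V)$. Consequently, NEXP does not have formulas of polynomial size.
\end{enumerate}
\end{theorem}
\begin{proof}
Use the counter construction with $t=V$ and one variable in each part. Apply Lemma~\ref{lem:code} with a binary code of fixed length, taking $\B_i'=h(\B_i)$. In polynomial time this gives an instance with $N=O(V^2)$ and $n=O(V^2S)$. Its required answer is ``safe'' if $\psi$ is satisfiable and ``unsafe'' otherwise. This proves NP-hardness.

(1) A $d$-CNF formula without repeated clauses has size $O(V^d)$. The teacher therefore sends $O(V^{3C+(d+2)(1-\varepsilon)})$ bits, after which the learner reports the answer. If $\varepsilon(d+2)\ge3C+3$, this is $O(V^{d-1})$, and \cite{DvM14} applies.

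(2) Let $\delta=1/(6C)$ and $v=\lfloor V^\delta\rfloor$. On instances built from formulas with $v$ variables, every SAT call has $O(v^{3C})=O(\sqrt V)$ bits. Tabulate the answers to all such calls in time $2^{O(\sqrt V)}$. For each of the $2^{V-v}$ assignments to the first $V-v$ variables of $\psi$, decide the remaining formula with the supposed algorithm, answering its calls from the table. Each run takes time $\poly(V)$. The last claim follows from \cite{Wil14}. \qed
\end{proof}

The exponent of $n$ in (1) is optimal, because the teacher can send all components in $O(tn\log n)$ bits. Part (2) is a barrier rather than an impossibility result. It shows that a polynomial Turing kernel \cite{HKS15} for \Verify{} would improve on exhaustive search for general formulas by a superpolynomial factor.

\section{Short Counterexamples}\label{sec:short}

The common word in Lemma~\ref{lem:unsat} has $2^V$ blocks. Call an instance of \Verify{} \emph{shallow} if its components accept only words of length at most $N$. For shallow instances both answers have short certificates, so NP-hardness is not to be expected. We obtain cryptographic hardness instead.

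\subsection{Sums of Vectors}

For $y\in\Z_q$, let $|y|$ be the least absolute value of an integer congruent to $y$. This satisfies the triangle inequality. Consider nonempty lists $\Lambda_1,\dots,\Lambda_t\subseteq\Z_q^d$ and a target $z\in\Z_q^d$. A linear form $\sigma\colon\Z_q^d\to\Z_q$ \emph{excludes} $z$ if
\[
|\sigma(z)|>E_1+\dots+E_t,\qquad\text{where }E_i=\max_{v\in\Lambda_i}|\sigma(v)|.
\]

\begin{lemma}\label{lem:sum}
From $z$ and lists of at most $M$ vectors each we can build, in time $M\poly(d,t,q)$, a shallow instance over two letters with $t$ components, $n=M\poly(d,t,q)$ and $N=\poly(d,t,q)$. It is unsafe if $z\in\Lambda_1+\dots+\Lambda_t$. It has a separating chain of width at most $N$ if some linear form excludes $z$.
\end{lemma}
\begin{proof}
We first use the alphabet $\Z_q$, and read a word of length $dt$ as a $d\times t$ matrix, row by row. Words of other lengths are rejected. Write $y_i$ for column $i$. Component $\A_i$ checks that $y_i\in\Lambda_i$, using a position counter and the prefix tree of $\Lambda_i$. Component $\A_t$ also checks $y_1+\dots+y_t=z$, one row at a time. So a common word exists iff $z\in\Lambda_1+\dots+\Lambda_t$.

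Suppose $\sigma$ excludes $z$. Let $\B_i$ accept the matrices with
\[
|\sigma(y_1+\dots+y_i)|\le E_1+\dots+E_i.
\]
It needs only a position counter and one running sum in $\Z_q$. The triangle inequality gives the inclusions for $i<t$. A word in $L(\B_{t-1})\cap L(\A_t)$ would give $|\sigma(z)|\le E_1+\dots+E_t$, so there is none. Now apply Lemma~\ref{lem:code} with a binary code of fixed length, and choose $N$ to bound both the width and the length of the words. \qed
\end{proof}

\subsection{Hardness from Learning with Errors}

For a dimension $\ell$, let $q$ be the least prime with $q\ge\ell^2$, and let $d=\ell+1$. Fix a uniformly random secret $s\in\Z_q^\ell$. An \emph{LWE sample} is a vector $(a,\langle a,s\rangle+\xi)\in\Z_q^d$. Here $a$ is uniform, and $\xi$ is a centred Gaussian with standard deviation $3\sqrt{\ell/(2\pi)}$, rounded to an integer.

The \emph{LWE assumption} states that every probabilistic polynomial-time algorithm has advantage $o(1)$ in distinguishing $\poly(\ell)$ LWE samples from uniform vectors. Regev \cite{Reg09} showed that a distinguisher yields an efficient quantum algorithm that approximates the length of a shortest vector in any $\ell$-dimensional lattice within a polynomial factor.

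\begin{lemma}\label{lem:lwe}
Let $t=O(\ell\log\ell)$. Suppose the lists consist of zero vectors and $\poly(\ell)$ LWE samples, and $z$ is uniform and independent of them. Then with probability $1-o(1)$ some linear form excludes $z$.
\end{lemma}
\begin{proof}
Take $\sigma(a,b)=b-\langle a,s\rangle$, which maps a sample to its error $\xi$. By the Gaussian tail bound, with probability $1-o(1)$ all $E_i$ are at most $\sqrt\ell\log\ell$. Their sum is then $o(q)$, whereas $\sigma(z)$ is uniform in $\Z_q$. \qed
\end{proof}

The form $\sigma$ is the decryption map of Regev's cryptosystem. For a fixed number of components we also use \emph{planted $t$-SUM}. Its input consists of $t$ lists of $M$ uniform vectors in $\Z_q^d$ and a target. The task is to tell, with constant advantage, whether the target is uniform or is the sum of one random vector from each list. Meeting in the middle takes about $M^{\lceil t/2\rceil}$ steps. Agrawal \emph{et al.}~\cite{ASS24} study the hardness of such problems, and the idea of combining them with noisy linear equations comes from their encryption scheme.

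\begin{theorem}\label{thm:lwe}
The LWE assumption implies the following.
\begin{enumerate}
\item If $t$ is part of the input, shallow instances of \Verify{} over two letters cannot be solved in time $\poly(n,t,N)$.
\item Given two deterministic pushdown automata that accept only words of length at most $N$, no algorithm polynomial in their size and in $N$ can tell whether they accept a common word or are separated by a DFA with at most $N$ states.
\item Fix $t$, and suppose shallow instances with $t$ components over two letters can be solved in time $n^\gamma\poly(N)$, where $\gamma\ge1$. Then for every $\varepsilon>0$ and every sufficiently large constant $D$, planted $t$-SUM with $M=\ell^D$ can be solved in time $O(M^{\gamma+\varepsilon})$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Let $t=\lceil(d+1)\log q\rceil$. Given vectors $v_1,\dots,v_t$, put $\Lambda_i=\{0,v_i\}$, draw $z$ uniformly, and apply Lemma~\ref{lem:sum}. If the $v_i$ are LWE samples, then by Lemma~\ref{lem:lwe} the required answer is ``safe'' with probability $1-o(1)$.

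Suppose the $v_i$ are uniform. Two distinct nonzero vectors in $\{0,1\}^t$ are linearly independent over $\Z_q$. Hence the sums $\sum_ir_iv_i$, for nonzero $r\in\{0,1\}^t$, are uniform and pairwise independent. The expected number of these sums that equal $z$ is $\mu=(2^t-1)/q^d\ge q-1$. By Chebyshev's inequality, the probability that none does is at most $1/\mu$. So the required answer is ``unsafe'' with probability $1-o(1)$. A polynomial-time algorithm would thus distinguish the two distributions.

(2) Keep the lists and the target from (1). Consider words over $\Z_q$ that list vectors $x_0,\dots,x_t\in\Z_q^d$ with $x_0=0$ and $x_t=z$, where vectors with an odd index are written backwards. Let $L_1$ require $x_i-x_{i-1}\in\Lambda_i$ for all odd $i$, and let $L_2$ require it for all even $i$. This is the classical way to split a computation between two pushdown automata. Each pushes $x_{i-1}$ and pops it while reading $x_i$. Its finite control holds the position and records whether the difference still agrees with $0$ and with $v_i$. Both automata are deterministic and have size $\poly(\ell)$. They accept a common word iff $z\in\Lambda_1+\dots+\Lambda_t$.

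If $\sigma$ excludes $z$, let $\B$ check that $|\sigma(x_i-x_{i-1})|\le E_i$ for all odd $i$. A position counter and one running sum suffice, so $\B$ has $O(dtq)$ states. It accepts every word of $L_1$. If it accepted a word of $L_2$, the inequality would hold for all $i$, and so $|\sigma(z)|\le E_1+\dots+E_t$, a contradiction. Hence $\B$ separates $L_1$ and $L_2$, and we conclude as in (1).

(3) Apply Lemma~\ref{lem:sum} to the given lists and target, and run the supposed algorithm, stopping it at its time bound. This takes time $M^\gamma\poly(\ell)$, which is $O(M^{\gamma+\varepsilon})$ for large $D$. On a planted target the algorithm answers ``safe'' with probability at most $1/3$. On a uniform target and lists of LWE samples it does so with probability at least $2/3-o(1)$, by Lemma~\ref{lem:lwe}. The whole procedure runs in time $\poly(\ell)$. By the LWE assumption, the probability therefore stays at least $2/3-o(1)$ when the lists are uniform. \qed
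\end{proof}

\section{Discussion}\label{sec:discussion}

Under SETH, the existence of small separators saves no more time in the worst case than enumerating them does. Once $N$ reaches the order of $\log n/\log\log n$, the exponent is that of the product construction. The speed of learners on benchmarks must therefore come from some property other than the size of the separator. Identifying such a property is a natural next step.

Our results have two limits. First, they are conditional and concern explicitly given automata. They do not bound the number of membership and validity queries that an unbounded learner needs for two languages. Second, we do not determine the exponent for shallow instances. Theorem~\ref{thm:lwe}(3) can show at most $\lceil t/2\rceil$, and so says nothing for two DFAs. In that case both answers can be certified in time $n\,\poly(N)$. For $N=n^{o(1)}$, a deterministic reduction like the one in Section~\ref{sec:counter} would therefore refute the nondeterministic version of SETH \cite{CGI16}. Whether shallow instances with two components can be solved in time $n^{2-\varepsilon}\poly(N)$ remains open.

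\end{document}
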